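# Duality for Optimal Consumption and Retirement under Shortfall Risk: A Short Proof and the Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bo, Huang and Zhang (2026) state a duality theorem that turns a consumption, portfolio and retirement problem with a benchmark shortfall penalty into the optimal stopping of a reflected diffusion. We give a short proof of it for every choice of parameters for which it is true. The qualification is unavoidable, because the printed statement fails in an explicit example. Under the assumptions of that paper, the duality formula holds if and only if the dual value function is non-increasing in the dual variable. This is the case whenever the constant part of labor income does not exceed an explicit bound. The stated strategy is then admissible and optimal, after one sign is corrected. The proof subtracts the value of never retiring and extends the remainder beyond the reflecting barrier. The extension is both a supremum of bi-affine functions and excessive for a geometric Brownian motion, so it has no kink. Smooth fit and the Neumann condition follow together, with no variational inequality and no study of the free boundary.

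**Key words:** optimal stopping, benchmark tracking, shortfall risk, early retirement, convex duality, smooth fit

## 1. Introduction

In the consumption model of Merton (1971), wealth matters only through what it buys. Many investors also measure their wealth against a benchmark. One way to express this concern is to charge for each increase in the largest shortfall recorded so far. Wealth relative to the benchmark then becomes a controlled process reflected at zero.

Bo, Huang and Zhang (2026), henceforth BHZ, add a retirement decision to this model. Retirement ends labor income, brings leisure, and changes the unit cost of shortfall from $\alpha$ to $\beta\ge\alpha$. Their main result, Theorem 4.1, expresses the investor's value $v$ through the value $\tilde v$ of a pure stopping problem,
$$v(x,z)=\inf_{0<y\le\alpha}\{\tilde v(y,z)+xy\},\tag{1.1}$$
and reads an optimal strategy off $\tilde v$. Their proof, the only one we know, rests on eight lemmas. These include a pathwise case analysis for strict convexity, a probabilistic formula for $\tilde v_y$, and a description of the stopping set. It then passes through a variational inequality in Sobolev spaces and a free-boundary problem.

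This paper replaces those steps by one observation. The difference $R$ between $\tilde v$ and the dual value of never retiring is a perpetual option with a convex, non-increasing payoff. Extended as a constant beyond $y=\alpha$, it is excessive for the *unreflected* dual process. A kink would raise its expectation by order $\sqrt t$ in time $t$, whereas excessivity allows only order $t$. Thus $R$ is differentiable in $y$, at the stopping boundary and at the barrier alike. Itô's formula finishes the proof. Strict convexity of $\tilde v$ comes out as a consequence.

We obtain three results under the assumptions of BHZ. First, if $\tilde v$ is non-increasing in $y$, then (1.1) holds and their strategy, with one sign corrected, is admissible and optimal. Second, this monotonicity holds whenever the constant income rate $r_c$ is at most an explicit number $\bar r$. Third, when monotonicity fails, so does (1.1). This happens for every $r_c>\bar r$ if the constant utility of leisure is small enough. The printed theorem therefore cannot be proved without a restriction, and we prove it in all cases where it is true.

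The shortfall formulation goes back to Bo, Liao and Yu (2021). Bo, Huang and Yu (2026) solve the problem without retirement by means of the reflected dual process. From that paper and from BHZ we take the dual problem, the closed forms, the budget inequality, and the identification of $-\tilde v_y$ with optimal wealth through Skorokhod's lemma. We reprove what we use. In a related annuitization model, Huang, Liang, Xiong and Yu (2026) find that capital is never injected once income is high enough. The same effect lies behind our counterexample.

For discretionary stopping, Karatzas and Wang (2000) introduced the reduction to pure stopping problems and showed that an optimal strategy need not exist. Farhi and Panageas (2007) treat retirement as an American option. Non-increasing multipliers on the state price density, which we use in the converse, are due to He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998).

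Smooth fit in several dimensions can be derived from probabilistic regularity of the boundary (De Angelis and Peskir 2020). It can also be derived from the known principle that a semiconvex supersolution has no kink in a direction of diffusion; see Federico, Ferrari and Rosestolato (2025). Our Lemma 3.4 is an elementary instance of that principle. What we add is the decomposition and the extension that make it apply here, including at the reflecting barrier.

Section 2 sets out the model and Section 3 the dual problem. Section 4 states the theorem, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Electronic Companion at the end.

## 2. Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. The interest rate is zero. The risky assets have drift $\mu$ and invertible volatility matrix $\sigma$. Put $\lambda=\sigma^{-1}\mu$ and $\xi=|\lambda|^2/2$. For $z\ge0$ and a unit vector $\gamma$, the benchmark is
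$$Z_t=z\zeta_t,\qquad \zeta_t=\exp\big((\mu_Z-\sigma_Z^2/2)t+\sigma_Z\gamma^\top W_t\big).$$
Write $\mu_X=\mu_Z-\sigma_Z\gamma^\top\lambda$.

An admissible strategy consists of a stopping time $\tau\in[0,\infty]$ and a progressively measurable pair $(\theta,c)$ in $\mathbb R^d\times\mathbb R_+$ with $\mathbb E\int_0^T(c_t+|\theta_t|^2)dt<\infty$ for all $T$. Income arrives at rate $rZ_t+r_c$ until retirement at $\tau$. The relative exposure, net outflow and unit shortfall cost are
$$\pi_t=\sigma^\top\theta_t-\sigma_ZZ_t\gamma,\qquad \nu_t=c_t+\mu_XZ_t-(rZ_t+r_c)\mathbf 1_{\{t<\tau\}},\qquad b_t=\alpha\mathbf 1_{\{t\le\tau\}}+\beta\mathbf 1_{\{t>\tau\}}.$$
In this notation the state equation of BHZ is
$$dX_t=\pi_t^\top(dW_t+\lambda\,dt)-\nu_t\,dt+dL^X_t,\qquad X_0=x\ge0.\tag{2.1}$$
Here $X\ge0$, and $L^X$ is continuous and non-decreasing with $X\,dL^X=0$. By Skorokhod's lemma these requirements determine $X$ and $dL^X$.

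Let $U(c)=c^p/p$ with $p<1$ and $p\ne0$. The value $v(x,z)$ is the supremum over admissible strategies of
$$J(x,z;\tau,\theta,c)=\mathbb E\Big[\int_0^\infty e^{-\rho t}\big(U(c_t)-(\ell Z_t+\ell_c)\mathbf 1_{\{t<\tau\}}\big)dt-\int_0^\infty e^{-\rho t}b_t\,dL^X_t\Big].$$
As usual, $J=-\infty$ if the expected penalty is infinite.

The following standing assumptions are those of BHZ, except that we allow the income and leisure coefficients to vanish. We have $0<\alpha\le\beta$ and $r_c,\ell,\ell_c\ge0$. The vectors $\lambda$ and $\gamma$ are linearly independent, which is their nondegeneracy condition. Finally:

- $(\mathbf A_Z)$ $\quad 0\le r\le\mu_X$.
- $(\mathbf A_\rho)$ $\quad\rho>\max\{0,\ 2\mu_Z+\sigma_Z^2,\ \xi p/(1-p)\}$. In particular, $\rho>\mu_Z$.

The letter $C$ denotes constants that depend only on the model parameters.

## 3. The Reflected Dual Problem

### 3.1. The Dual Process and Weak Duality

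Let $\eta_t=\exp((\rho-\xi)t-\lambda^\top W_t)$. For the barrier $b$ above, define
$$Y^b_t=\eta_t\min\Big\{y,\ \inf_{s\le t}\frac{b_s}{\eta_s}\Big\}.\tag{3.1}$$
Define $Y^\alpha$ and $Y^\beta$ in the same way with constant barriers. When $y$ is at most the initial barrier, each of these processes starts at $y$, never exceeds its barrier, and satisfies
$$dY_t=\rho Y_t\,dt-Y_t\lambda^\top dW_t-dL^Y_t.\tag{3.2}$$
The process $L^Y$ is continuous and non-decreasing, and grows only at the barrier. Thus these are the reflected dual processes of BHZ. Itô's formula reads
$$d\varphi(Y,Z)=(\mathcal L+\rho)\varphi\,dt+(\Gamma\varphi)^\top dW-\varphi_y\,dL^Y,\tag{3.3}$$
where $\Gamma\varphi=-y\varphi_y\lambda+\sigma_Zz\varphi_z\gamma$ and
$$\mathcal L\varphi=\xi y^2\varphi_{yy}-\sigma_Z\gamma^\top\lambda\,yz\varphi_{yz}+\tfrac12\sigma_Z^2z^2\varphi_{zz}+\rho y\varphi_y+\mu_Zz\varphi_z-\rho\varphi.$$

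Let $I(y)=y^{1/(p-1)}$ and $\tilde U(y)=\sup_{c>0}\{U(c)-cy\}=\frac{1-p}{p}y^{p/(p-1)}$. The dual rewards in retirement and at work are
$$f^{\rm r}(y,z)=\tilde U(y)-\mu_Xzy,\qquad f^{\rm w}(y,z)=f^{\rm r}(y,z)+(rz+r_c)y-\ell z-\ell_c.$$
The dual values of retiring at once and of never retiring are
$$\tilde G(y,z)=\mathbb E\int_0^\infty e^{-\rho t}f^{\rm r}(Y^\beta_t,Z_t)dt,\qquad \tilde w(y,z)=\mathbb E\int_0^\infty e^{-\rho t}f^{\rm w}(Y^\alpha_t,Z_t)dt,$$
for $y\le\beta$ and $y\le\alpha$ respectively. For $y\in(0,\alpha]$, the dual problem is
$$\tilde v(y,z)=\sup_\tau\tilde J(y,z;\tau),\qquad \tilde J(y,z;\tau)=\mathbb E\Big[\int_0^\tau e^{-\rho t}f^{\rm w}(Y_t^\alpha,Z_t)dt+e^{-\rho\tau}\tilde G(Y^\alpha_\tau,Z_\tau)\Big].$$
Terminal payoffs are zero on $\{\tau=\infty\}$.

Set $k=(1-p)/(\rho-\xi p/(1-p))>0$. Let $\kappa\in(0,1]$ be the positive root of $\xi\kappa^2+(\rho+\mu_X-\mu_Z-\xi)\kappa+\mu_Z-\rho=0$, and put
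$$\Phi_a(y)=k\big(\tilde U(y)+I(a)y\big),\qquad g_a(y)=y-\frac{a^{1-\kappa}y^\kappa}{\kappa},\qquad h(y)=\frac{y\,(1+\ln(\alpha/y))}{\rho+\xi}.$$
If $\mu_X=0$, read $r/\mu_X$ as $0$.

**Lemma 3.1.** *Let $Y$ be $Y^\alpha$, $Y^\beta$ or $Y^b$, and let $N_t=1+Z_t+Y_t^{p/(p-1)}$. Then $\mathbb E\int_0^\infty e^{-\rho t}N_t\,dt<\infty$. Moreover,*
$$\tilde G=\Phi_\beta+zg_\beta,\qquad \tilde w=\Phi_\alpha+\Big(1-\frac r{\mu_X}\Big)zg_\alpha+r_ch-\frac{\ell z}{\rho-\mu_Z}-\frac{\ell_c}\rho.\tag{3.4}$$
*These functions satisfy $\mathcal L\tilde G=-f^{\rm r}$, $\mathcal L\tilde w=-f^{\rm w}$ and $\tilde G_y(\beta,z)=\tilde w_y(\alpha,z)=0$. Also $\tilde G_y<0$ for $y<\beta$.*

The next lemma is weak duality together with its equality case.

**Lemma 3.2.** *Take an admissible strategy and $y\in(0,\alpha]$, and let $Y=Y^b$. Then*
$$J(x,z;\tau,\theta,c)\le\tilde J(y,z;\tau)+xy.$$
*Equality forces $c=I(Y)$ almost everywhere. Equality holds if*
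$$c=I(Y),\qquad (b-Y)\,dL^X=0,\qquad X\,dL^Y=0,\qquad XY\le CN.\tag{3.5}$$

### 3.2. Structural Properties of the Retirement Option

Let $\psi=\tilde G-\tilde w$ on $(0,\alpha]\times\mathbb R_+$. Formula (3.1) makes sense for every $y>0$, and any $y>\alpha$ gives the same process $Y^\alpha$ as $y=\alpha$. We may therefore define
$$R(y,z)=\sup_\tau\mathbb E\big[e^{-\rho\tau}\psi(Y^\alpha_\tau,Z_\tau)\big]\qquad\text{for all }y>0,\ z\ge0.$$
This function is constant in $y$ on $[\alpha,\infty)$. Within $(0,\alpha]\times\mathbb R_+$, let $\mathcal S=\{\tilde v=\tilde G\}$ and $\mathcal C=\{\tilde v>\tilde G\}$.

**Lemma 3.3.** *We have $\tilde v=\tilde w+R$ for $y\le\alpha$. The function $R$ is continuous, and it is convex and non-increasing in $y\in(0,\infty)$. The first entry time $\tau^*$ of $(Y^\alpha,Z)$ into $\mathcal S$ is optimal. The process $e^{-\rho t}R(Y^\alpha_t,Z_t)$ is a supermartingale, and a martingale up to $\tau^*$.*

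The following lemma is the main step.

**Lemma 3.4 (No kinks).** *The derivative $R_y$ exists and is continuous on $(0,\infty)\times\mathbb R_+$, with $0\le-yR_y\le C(1+z)$. Consequently $\tilde v_y$ is continuous, $\tilde v_y(\alpha,z)=0$, and $\tilde v_y=\tilde G_y$ on $\mathcal S$.*

The only further regularity we need is local and linear. If $Z$ is constant, that is, if $z=0$ or $\mu_Z=\sigma_Z=0$, we freeze $z$ and speak only of $y$-derivatives. All $z$-derivatives then carry zero coefficients. Otherwise we work in $\{z>0\}$.

**Lemma 3.5.** *On $\mathcal C$, including its points with $y=\alpha$, the function $\tilde v_y$ is twice continuously differentiable. On $\mathcal C\cap\{y<\alpha\}$, the function $\tilde v$ is smooth and $\mathcal L\tilde v=-f^{\rm w}$.*

## 4. Duality Theorem and Optimal Strategy

Consider the property

- $(\mathbf M)$ for every $z\ge0$, the function $\tilde v(\cdot,z)$ is non-increasing on $(0,\alpha]$,

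and the constant
$$\bar r=\frac{\rho+\xi}{\rho-\xi p/(1-p)}\;\alpha^{-1/(1-p)}.$$

**Theorem 4.1 (Duality Theorem).** *Under the standing assumptions, (1.1) holds on $\mathbb R_+^2$ if and only if $(\mathbf M)$ holds. More precisely:*

*(i) Assume $(\mathbf M)$. Then $\tilde v$ is strictly convex in $y$. For each $(x,z)\in\mathbb R_+^2$, the equation $-\tilde v_y(y,z)=x$ has a unique root $y^*\in(0,\alpha]$. Start the dual process at $y^*$, and let*
$$\tau^*=\inf\{t\ge0:\ \tilde v(Y^\alpha_t,Z_t)=\tilde G(Y^\alpha_t,Z_t)\}.$$
*Let $Y=Y^b$, with the barrier switching at $\tau^*$. Write $F=\tilde v$ for $t<\tau^*$ and $F=\tilde G$ for $t\ge\tau^*$, and set*
$$c^*_t=I(Y_t),\qquad \theta^*_t=(\sigma\sigma^\top)^{-1}\Big(\mu\,Y_tF_{yy}(Y_t,Z_t)+\sigma_ZZ_t\,\sigma\gamma\,\big(1-F_{yz}(Y_t,Z_t)\big)\Big).\tag{4.1}$$
*Then $(\tau^*,\theta^*,c^*)$ is admissible and*
$$v(x,z)=J(x,z;\tau^*,\theta^*,c^*)=\tilde v(y^*,z)+xy^*=\inf_{0<y\le\alpha}\{\tilde v(y,z)+xy\}.$$

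*(ii) If $r_c\le\bar r$, then $(\mathbf M)$ holds.*

*(iii) If $\tilde v(\cdot,z)$ fails to be non-increasing for some $z$, then $v(0,z)<\inf_{0<y\le\alpha}\tilde v(y,z)$ for that $z$.*

Part (iii) shows that no valid case has been left out. It is not used in (i) or (ii).

**Remark 4.2.** There are two differences from the statement in BHZ.

First, their Lemma 3.5(ii) asserts $(\mathbf M)$ for all parameters. Its proof leaves out the increasing term $r_cy$ of $f^{\rm w}$, and Section 5 shows that the assertion can fail. For the parameter values of their Figure 1, one has $r_c=2<\bar r\approx3.3$.

Second, their Theorem 4.1 prints $F_{yz}-1$ where (4.1) has $1-F_{yz}$. This appears to be a misprint, since the feedback formula in their Corollary 4.2 agrees with (4.1).

## 5. Explicit Examples of a Duality Gap

An investor with high income and a high shortfall cost can live on wages and avoid shortfall altogether. The marginal value of wealth at $x=0$ is then below $\alpha$, so reflection at $\alpha$ gives the wrong dual process. The two results below confirm that a gap arises.

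**Corollary 5.1.** *If $r_c>\bar r$, then (1.1) fails at $(x,z)=(0,0)$ for all sufficiently small $\ell_c>0$. Hence $\bar r$ is the best bound in Theorem 4.1(ii) that does not depend on $\ell_c$.*

The next example can be checked without Theorem 4.1.

**Example 5.2.** Let $d=2$, let $\sigma$ be the identity, and take
$$\mu=(1,0)^\top,\quad\gamma=(0,1)^\top,\quad\mu_Z=\sigma_Z=r=\ell=0.1,$$
$$\rho=\tfrac32,\quad p=\tfrac12,\quad r_c=2,\quad\ell_c=1,\quad\alpha=\beta=e^3.$$
All assumptions of BHZ hold, but
$$v(0,0)\le2<2\sqrt2-\tfrac23\le\inf_{0<y\le\alpha}\tilde v(y,0).$$

## 6. Conclusion

The duality theorem depends on two facts. The retirement option has no kink, which holds under the standing assumptions alone. The candidate wealth $-\tilde v_y$ is non-negative, which is property $(\mathbf M)$ and is also necessary.

We prove no substitute for (1.1) when $(\mathbf M)$ fails. A natural candidate is a game between a stopper and a singular controller, as in the borrowing-constrained retirement models of Jeon and Koo (2021) and Ha, Jeon and Ok (2026).

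---

## Electronic Companion: Proofs

Besides basic stochastic calculus, we use two textbook facts.

**(OS)** Let $\Xi$ be a continuous strong Markov process and $\psi$ a continuous function. Suppose that, from every initial state, $\mathbb E\sup_te^{-\rho t}|\psi(\Xi_t)|<\infty$ and $e^{-\rho t}\psi(\Xi_t)\to0$ a.s. Suppose also that the value function $R=\sup_\tau\mathbb E[e^{-\rho\tau}\psi(\Xi_\tau)]$ is continuous. Then the first entry time into $\{R=\psi\}$ is optimal. The process $e^{-\rho t}R(\Xi_t)$ is a supermartingale, and a martingale up to that time. (Shiryaev 2008, Chapter 3; see also Karatzas and Shreve 1998, Appendix D.)

**(D)** Consider a homogeneous linear elliptic equation with constant coefficients and non-positive zero-order coefficient on a rectangle. For continuous boundary data, it has a solution that is smooth inside and continuous on the closure. A solution that vanishes continuously on an open side is $C^2$ up to that side. (Gilbarg and Trudinger 2001, Theorems 6.13 and 6.17 and Lemma 6.18.) The same holds for the heat equation, with data on the parabolic boundary and a lateral side (Friedman 1964, Chapter 3).

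**Proof of Lemma 3.1.** Direct differentiation gives
$$\mathcal L\Phi_a=-\tilde U,\qquad\mathcal L(zg_a)=\mu_Xzy,\qquad\mathcal Lh=-y,\qquad\Phi_a'(a)=g_a'(a)=h'(\alpha)=0.$$
Also $\Phi_a'<0$ and $g_a'\le0$ on $(0,a)$. So the right-hand sides of (3.4) have the stated differential properties.

By (3.1), $\sup_{t\le T}(Z_t+1/Y_t)$ has moments of all orders. The stochastic integrals that (3.3) produces for these functions are therefore martingales.

If $p<0$, then $Y^{p/(p-1)}$ is bounded. If $p>0$, then $\Phi_a\ge0$, and (3.3) gives $\mathbb E\int_0^Te^{-\rho t}\tilde U(Y_t^a)dt\le\Phi_a(y)$ for $a\in\{\alpha,\beta\}$. Since $Y^b\ge Y^\alpha$ and $\rho>\mu_Z$, the claim about $N$ follows. In particular,
$$e^{-\rho T_n}\,\mathbb E N_{T_n}\to0\quad\text{along some sequence }T_n\to\infty.\tag{EC.1}$$
The rewards and the right-hand sides of (3.4) are bounded in absolute value by $C(1+z+y^{p/(p-1)})$. Apply (3.3) to those right-hand sides on $[0,T_n]$, discount, take expectations and let $n\to\infty$. This gives (3.4). $\square$

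**Proof of Lemma 3.2.** By (2.1) and (3.2),
$$d(e^{-\rho t}XY)=e^{-\rho t}\big(Y(\pi-X\lambda)^\top dW-Y\nu\,dt+Y\,dL^X-X\,dL^Y\big).$$
Admissibility and Skorokhod's formula give $\mathbb E[\sup_{t\le T}X_t+\int_0^T dL^X_t]<\infty$. As $Y$ is bounded, the stochastic integral is a martingale by the Burkholder–Davis–Gundy inequality. Hence
$$\mathbb E\int_0^Te^{-\rho t}(Y\nu\,dt-b\,dL^X)=xy-\mathbb E\Big[e^{-\rho T}X_TY_T+\int_0^Te^{-\rho t}\big((b-Y)dL^X+X\,dL^Y\big)\Big]\le xy.\tag{EC.2}$$

Let $f_t=f^{\rm w}(Y_t,Z_t)$ for $t<\tau$ and $f_t=f^{\rm r}(Y_t,Z_t)$ afterwards. The strong Markov property gives $\tilde J(y,z;\tau)=\mathbb E\int_0^\infty e^{-\rho t}f_t\,dt$. The definition of $\tilde U$ gives
$$U(c_t)-(\ell Z_t+\ell_c)\mathbf 1_{\{t<\tau\}}\le f_t+Y_t\nu_t,\tag{EC.3}$$
with equality exactly when $c_t=I(Y_t)$.

If the expected penalty is infinite, the inequality of the lemma is strict. Otherwise let $T\to\infty$ in (EC.2), using monotone convergence for $Yc$ and $b\,dL^X$ and dominated convergence for the rest of $Y\nu$. Together with (EC.3), this proves the inequality and the necessity of $c=I(Y)$.

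Under (3.5) we have $|Y\nu|\le CN$, and the expectation subtracted from $xy$ in (EC.2) tends to zero along the sequence in (EC.1). So the expected penalty is finite and equality holds. $\square$

**Proof of Lemma 3.3.** The strong Markov property gives $\tilde J(y,z;\tau)=\tilde w(y,z)+\mathbb E[e^{-\rho\tau}\psi(Y^\alpha_\tau,Z_\tau)]$. Thus $\tilde v=\tilde w+R$ and $\mathcal S=\{R=\psi\}$.

The term $k\tilde U$ cancels in $\tilde G-\tilde w$. This leaves $\psi=\psi_0(y)+z\psi_1(y)$, where
$$\psi_0=k\big(I(\beta)-I(\alpha)\big)y-r_ch+\frac{\ell_c}\rho,\qquad \psi_1=\frac r{\mu_X}g_\alpha-\frac{\beta^{1-\kappa}-\alpha^{1-\kappa}}\kappa\,y^\kappa+\frac\ell{\rho-\mu_Z}.\tag{EC.4}$$
Every summand is bounded, convex and non-increasing on $(0,\alpha]$. By (3.1), $Y^\alpha_t$ is concave and non-decreasing in $y\in(0,\infty)$. So $\psi_i(Y^\alpha_t)$ is convex and non-increasing in $y$.

Since $\rho>\mu_Z$, the process $e^{-\rho t}\zeta_t$ tends to zero. Its $(1+\varepsilon)$-th power is a supermartingale for small $\varepsilon>0$, so its supremum is integrable. Therefore
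$$R(y,z)=\sup_\tau\{A^\tau(y)+zB^\tau(y)\},\tag{EC.5}$$
where $A^\tau=\mathbb E[e^{-\rho\tau}\psi_0(Y^\alpha_\tau)]$ and $B^\tau=\mathbb E[e^{-\rho\tau}\zeta_\tau\psi_1(Y^\alpha_\tau)]$ are convex, non-increasing, and bounded uniformly in $\tau$. The slopes of such functions at $y$ lie in $[-C/y,0]$.

It follows that $R$ is locally Lipschitz, and convex and non-increasing in $y$. Its slopes in $y$ lie in $[-C(1+z)/y,0]$. Fact (OS) gives the remaining claims. $\square$

**Proof of Lemma 3.4.** It suffices to prove differentiability at a point $(y,z)$ with $y\le\alpha$. We have $Y^\alpha_t\le y\eta_t$, and $R$ is non-increasing in its first variable. So the supermartingale property gives
$$e^{\rho t}R(y,z)\ge\mathbb E\,R(Y^\alpha_t,Z_t)\ge\mathbb E\,R(y\eta_t,z\zeta_t).\tag{EC.6}$$

Call $q(y',z')=a_0+a_1y'+a_2z'+a_3y'z'$ a *support* at a point if $q\le R$ on $(0,\infty)\times\mathbb R_+$, with equality at that point. Every point has a support, with locally bounded coefficients. Indeed, take an optimal $\tau$ in (EC.5) and replace $A^\tau$ and $B^\tau$ by supporting lines.

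The $y$-derivative of a support at its contact point is a subgradient of $R$ in $y$. Take supports at $(y\pm1/n,z)$ and pass to convergent subsequences. We obtain supports $q^\pm$ at $(y,z)$ such that $q^+_y(y,z)$ and $q^-_y(y,z)$ are the right and left derivatives of $R(\cdot,z)$ at $y$.

Put $D=q^+-q^-$. Then
$$R\ge\max(q^+,q^-)=\tfrac12(q^++q^-)+\tfrac12|D|.$$
Each of $\mathbb E\eta_t$, $\mathbb E\zeta_t$ and $\mathbb E[\eta_t\zeta_t]$ equals $1+O(t)$ as $t\downarrow0$. Hence $\mathbb E\,q^\pm(y\eta_t,z\zeta_t)=R(y,z)+O(t)$, and (EC.6) yields
$$\mathbb E\,|D(y\eta_t,z\zeta_t)|=O(t).$$
Since $D(y,z)=0$, the variable $t^{-1/2}D(y\eta_t,z\zeta_t)$ converges in law to $\Gamma D(y,z)^\top W_1$. By the last display it also converges to zero in $L^1$. Thus
$$-yD_y(y,z)\,\lambda+\sigma_ZzD_z(y,z)\,\gamma=0.$$
Linear independence gives $D_y(y,z)=0$, so $R_y(y,z)$ exists.

By convexity, $R_y$ is both an infimum and a supremum of continuous difference quotients. It is therefore jointly continuous. Its bound was obtained in the proof of Lemma 3.3.

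As $R$ is constant for $y\ge\alpha$, we have $R_y(\alpha,z)=0$, and so $\tilde v_y(\alpha,z)=0$. At a point of $\mathcal S$, the function $R-\psi\ge0$ vanishes. If $y<\alpha$, this gives $R_y=\psi_y$. If $y=\alpha$, it gives $0=R_y\le\psi_y\le0$. In both cases $\tilde v_y=\tilde G_y$. $\square$

**Proof of Lemma 3.5.** In the variables $(\ln y,\ln z)$, the operator $\mathcal L$ has constant coefficients. It is elliptic if $\sigma_Z\ne0$. If $\sigma_Z=0\ne\mu_Z$, an exponential factor turns it into a heat operator with $\ln z$ as time. If $z$ is frozen, it is an ordinary differential operator, for which (D) is elementary.

Take a small closed rectangle (an interval if $z$ is frozen) inside $\mathcal C\cap\{y<\alpha\}$. Solve $\mathcal L\varphi=0$ there with boundary data $R$. By Itô's formula and Lemma 3.3, both $\varphi$ and $R$ equal the expected discounted value of $R$ at the exit point. So $R$ is smooth and $\mathcal LR=0$ on $\mathcal C\cap\{y<\alpha\}$.

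The function $yR_y=\partial R/\partial\ln y$ solves the same equation. By Lemma 3.4 it vanishes continuously at $y=\alpha$. Since $\mathcal C$ is relatively open, (D) shows that it is $C^2$ on $\mathcal C$. Adding $\tilde w$ completes the proof. $\square$

**Proof of Theorem 4.1(i) and (ii).** Put $s=\ln(\alpha/y)\ge0$. Since $R_y\le0$ and $g_\alpha'\le0$, formula (3.4) gives
$$-\tilde v_y(y,z)\ \ge\ -\tilde w_y(y,0)=kI(\alpha)\big(e^{s/(1-p)}-1\big)-\frac{r_c\,s}{\rho+\xi}\ \ge\ \frac{(\bar r-r_c)\,s}{\rho+\xi}.\tag{EC.7}$$
This proves (ii). For any $r_c$, the middle expression also shows that $-\tilde v_y\to\infty$ as $y\downarrow0$. By Lemma 3.4, the equation $-\tilde v_y(y,z)=x$ therefore has a root $y^*\in(0,\alpha]$.

Now assume $(\mathbf M)$. Build the strategy from any such root, and set
$$X_t=-F_y(Y_t,Z_t).$$
Then $X_0=x$, and $X\ge0$ by $(\mathbf M)$ and Lemma 3.1. By Lemma 3.4 and (3.4), $X$ is continuous, also at $\tau^*$, and $XY\le CN$.

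*Step 1: dynamics.* Let $f$ be $f^{\rm w}$ before $\tau^*$ and $f^{\rm r}$ afterwards. For the strategy (4.1) we have $\pi=-\Gamma F_y$ and $\nu=-f_y$. Differentiating $\mathcal LF=-f$ in $y$ gives
$$(\mathcal L+\rho)F_y=\lambda^\top\Gamma F_y-f_y.$$
By Lemma 3.5 we may apply (3.3) to $F_y$ on each of $[0,\tau^*)$ and $[\tau^*,\infty)$. The result is
$$dX=\pi^\top(dW+\lambda\,dt)-\nu\,dt+dK,\qquad dK=F_{yy}(Y,Z)\,dL^Y.\tag{EC.8}$$
The function $F_y$ is non-positive and vanishes at the barrier, so $F_{yy}\ge0$ there. Hence $K$ is non-decreasing, and
$$X\,dL^Y=X\,dK=(b-Y)\,dK=0.\tag{EC.9}$$

*Step 2: admissibility.* Fix $T$. The suprema over $[0,T]$ of $X$, $c^*$ and $|\nu|$ have all moments. By (3.4), so does that of $|\pi_t|\mathbf 1_{\{t\ge\tau^*\}}$.

Exhaust $\mathcal C$ by compact sets, within the state space fixed before Lemma 3.5. Let $\tau_n\uparrow\tau^*\wedge T$ be the exit times, capped at $T$. Apply Itô's formula to $X^2$ on $[0,\tau_n]$. Using $X\,dK=0$ and $2X|\lambda||\pi|\le\frac12|\pi|^2+2|\lambda|^2X^2$, we get
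$$\tfrac12\,\mathbb E\int_0^{\tau_n}|\pi|^2dt\le\mathbb E\Big[\sup_{t\le T}X_t^2+2\int_0^T\big(|\lambda|^2X^2+X|\nu|\big)dt\Big]<\infty.$$
So $\mathbb E\int_0^T|\pi|^2dt<\infty$, and the strategy is admissible.

The $dW$ and $dt$ integrals in (EC.8) are now continuous across $\tau^*$. So is $X$, and hence so is $K$. Thus (EC.8) holds on $[0,\infty)$. By Skorokhod's lemma, $X$ is the state process (2.1) and $dK=dL^X$.

*Step 3: optimality.* By (EC.9), all conditions in (3.5) hold. Lemmas 3.2 and 3.3 give
$$v(x,z)\ge J(x,z;\tau^*,\theta^*,c^*)=\tilde v(y^*,z)+xy^*\ge\inf_{0<y\le\alpha}\{\tilde v(y,z)+xy\}\ge v(x,z).$$

*Step 4: uniqueness.* Let $y'$ be another root. Step 3 applies to it as well, so $v(x,z)=\tilde v(y',z)+xy'$. The strategy built from $y^*$ therefore attains equality in Lemma 3.2 with $y=y'$. Hence the two dual processes agree almost everywhere, and continuity at $t=0$ gives $y'=y^*$. So $-\tilde v_y(\cdot,z)$ is continuous and injective. As it tends to infinity at $0$, it is strictly decreasing, and $\tilde v(\cdot,z)$ is strictly convex. $\square$

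**Proof of Theorem 4.1(iii).** We improve the bound of Lemma 3.2 by letting the dual process jump down once.

First, $\tilde v-\tilde G$ is non-decreasing in $y$. Indeed, (3.3) applied to $\psi$, with dominated and monotone convergence, gives
$$(\tilde v-\tilde G)(y,z)=\sup_\tau\mathbb E\int_0^\tau e^{-\rho t}\Big(\big((rZ+r_c)Y^\alpha-\ell Z-\ell_c\big)dt-\psi_y(\alpha,Z)\,dL^Y\Big).$$
Here $\psi_y\le0$. With $m_t=\min_{s\le t}\alpha/\eta_s$, both $Y^\alpha_t$ and the measure $dL^Y_t=-\eta_t\mathbf 1_{\{m_t\le y\}}dm_t$ are non-decreasing in $y$.

Choose $y_0<y_1<\alpha$ with $\tilde v(y_0,z)<\tilde v(y_1,z)$. Let $y$ minimize $\tilde v(\cdot,z)$; a minimizer exists by (EC.7). We have $(y_1,z)\in\mathcal C$, because
$$\tilde v(y_1,z)>\tilde v(y_0,z)\ge\tilde G(y_0,z)\ge\tilde G(y_1,z).$$
If $y<y_1$, then $\tilde v_y(y,z)=0>\tilde G_y(y,z)$, so $(y,z)\in\mathcal C$ by Lemma 3.4. Hence $[y\wedge y_1,\alpha]\times\{z\}\subset\mathcal C$.

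By continuity there are $\delta,\varepsilon>0$ such that, for all $(y',z')$ in
$$Q=[y\wedge y_1-\delta,\ \alpha]\times\{z'\ge0:|z'-z|\le\delta\},$$
we have
$$\tilde v(y',z')-\tilde G(y',z')\ge\varepsilon,\qquad \tilde v(y_1,z')-\tilde v(y_0,z')\ge\varepsilon.\tag{EC.10}$$
Start $(Y^\alpha,Z)$ at $(y,z)$. Let $\vartheta$ be the first time that $Y^\alpha=y_1$ or the pair leaves $Q$, capped at $1$. The event $\Lambda=\{Y^\alpha_\vartheta=y_1\}$ has positive probability. This is because $(\lambda^\top W,\gamma^\top W)$ is a nondegenerate planar Brownian motion, whose law has full support.

Take any admissible strategy from $x=0$. Let $\hat Y$ follow $Y^b$, except that on $\Lambda\cap\{\vartheta<\tau\}$ it restarts from $y_0$ at time $\vartheta$. Then $(y_0/y_1)Y^b\le\hat Y\le Y^b$, and $\hat Y$ satisfies (3.2) with one possible upward jump in $L^Y$. So (EC.2) and (EC.3) still apply. They give $J\le\mathbb E\int_0^\infty e^{-\rho t}\hat f_t\,dt$, where $\hat f_t$ is $f_t$ evaluated along $\hat Y$.

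Condition at $\varsigma=\tau\wedge\vartheta$. On $\{\tau\le\vartheta\}$, the expected remaining reward is $e^{-\rho\varsigma}\tilde G(Y^\alpha_\varsigma,Z_\varsigma)$. On $\{\vartheta<\tau\}$, it is at most $e^{-\rho\varsigma}\tilde v(\hat Y_\varsigma,Z_\varsigma)$. By (EC.10), in both cases it is at most $e^{-\rho\varsigma}\big(\tilde v(Y^\alpha_\varsigma,Z_\varsigma)-\varepsilon\mathbf 1_\Lambda\big)$.

By Lemmas 3.1 and 3.3, the process $e^{-\rho t}\tilde v(Y^\alpha_t,Z_t)+\int_0^te^{-\rho s}f^{\rm w}(Y^\alpha_s,Z_s)ds$ is a supermartingale. Therefore
$$J\le\tilde v(y,z)-\varepsilon e^{-\rho}\,\mathbb P(\Lambda).$$
The last term does not depend on the strategy, which proves (iii). $\square$

**Proof of Corollary 5.1.** By (EC.4), $\psi_0\le\ell_c/\rho$. Since $\tau=\infty$ is allowed,
$$0\le R(y,0)\le\ell_c/\rho.\tag{EC.11}$$
The middle expression in (EC.7) equals $(\bar r-r_c)s/(\rho+\xi)+O(s^2)$, which is negative for small $s>0$. So $\Delta=\tilde w(\alpha,0)-\tilde w(y_0,0)>0$ for some $y_0<\alpha$, and neither $y_0$ nor $\Delta$ depends on $\ell_c$. If $\ell_c<\rho\Delta$, then (EC.11) gives $\tilde v(\alpha,0)>\tilde v(y_0,0)$. Theorem 4.1(iii) applies. $\square$

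**Proof of Example 5.2.** Keep $\beta=e^3$ and let $\alpha\le\beta$ vary. Here $\xi=k=\frac12$. By (3.4) and (EC.11),
$$H_\alpha(y)-\tfrac23\le\tilde v(y,0)\le H_\alpha(y),\qquad H_\alpha(y)=\frac1{2y}+\frac y{2\alpha^2}+y\Big(1+\ln\frac\alpha y\Big).$$
For $\alpha=1$, Lemma 3.2 gives $v(0,0)\le H_1(1)=2$. Raising $\alpha$ cannot increase the payoff of any strategy, so $v(0,0)\le2$ for $\alpha=e^3$ as well.

Now let $\alpha=e^3$. For $y\le1$ we have $H_\alpha(y)\ge\frac1{2y}+4y\ge2\sqrt2$. For $1\le y\le e^3$ we have $H_\alpha(y)\ge y(4-\ln y)\ge4$. Hence $\inf_y\tilde v(y,0)\ge2\sqrt2-\frac23>2$. $\square$
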